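# A short proof of the mixing time bound for electrical oblivious routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lawler and Narayanan proved that on a connected unweighted graph with $m$ edges, routing along electrical flows has competitive ratio at most $\min(\sqrt m,\,8T_{mix}(1/4))$ in every $\ell_p$ norm. Here $T_{mix}$ is the mixing time of simple random walk. We give a short self-contained proof, which also replaces the constant 8 by 4. One step of the walk is an electrical flow of length at most 1, so the greatest length $L$ of an electrical flow from a vertex to the stationary distribution satisfies $L\le T_{mix}(1/4)+L/2$. No hitting times, maximum principle, infinite series or eigenvalues are needed. We also recover the closed form for the worst ratio and the extension to symmetric unconditional norms, without invoking an interpolation theorem.

## 1 Introduction

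An oblivious routing scheme chooses a unit flow for each pair of vertices before the demands are known. Its competitive ratio compares the resulting edge loads with those of the best routing chosen afterwards. The subject began with the work of Valiant and Brebner [14] on the hypercube. For the maximum load, Räcke [10] obtained the ratio $O(\log n)$ on all undirected graphs with $n$ vertices.

The scheme HARMONIC of Harsha et al. [6] sends each commodity along its electrical flow. Lawler and Narayanan [8] bounded its ratio in all $\ell_p$ norms at once by a multiple of the mixing time. Their proof has two parts. The first uses the interpolation theorems of Riesz–Thorin and Mityagin to reduce the problem to bounding the *length*, that is, the $\ell_1$ norm, of one electrical flow. The second centers the potential at a median and compares it with the occupation measures of two stopped walks by the maximum principle. It then bounds the resulting hitting times by a tail estimate.

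Short treatments of the first part are known. Kelner and Maymounkov [7] independently reduced the congestion bound to a matrix norm, and Florescu et al. [3] did so for monotone norms. Goranci et al. [4, Lemma 7] bound the $\ell_p$ norms of such matrices by Jensen's inequality. Our Proposition 4.1 is this known reduction, proved in full.

Our contribution concerns the second part. The papers [7, 3] estimate the length by sweeping through level sets of the potential, and their bounds are in terms of expansion. The closest argument to ours is that of Schild, Rao and Srivastava [12, Example 1.2] for regular expanders. They expand the pseudoinverse of the Laplacian in powers of the walk, truncate when the error is $1/n$, and control the remainder by the spectral gap.

Their argument can be adapted to give $O(T_{mix})$ on general graphs; see [1] for a bound of this kind on the pseudoinverse. One proves that the distance between the laws of two walks is submultiplicative in time [9, Chapter 4]. One then deduces that the series converges, identifies its sum with the potential, and sums it in blocks. The proof below needs none of these steps. It follows one walk for one mixing time, and bounds what remains by half of the quantity being estimated.

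## 2 Our results

Throughout, $G$ is a finite, connected, undirected, unweighted graph with $n\ge2$ vertices and $m$ edges. Connectivity is needed for HARMONIC to be defined. We write $\kappa_p$ for the competitive ratio in $\ell_p$ and $\pi=\sup_p\kappa_p$ for the performance index. The unit electrical flow between the ends of an edge $e$ is $h_e$.

**Theorem 2.1.** *For every such $G$ and every $0<\epsilon<1/2$,*
$$\pi(\mathrm{HARMONIC})=\kappa_1(\mathrm{HARMONIC})=\max_e\|h_e\|_1\le\min\Big(\sqrt m,\ \frac{2\,T_{mix}(\epsilon)}{1-2\epsilon}\Big).$$
*In particular, $\pi(\mathrm{HARMONIC})\le\min(\sqrt m,\,4T_{mix}(1/4))$.*

This contains the main theorem of [8] (Theorem 2.1 there) and the closed form in its Proposition 4.1. The next statement is the extension in [8, Remark 1].

**Theorem 2.2.** *For every such $G$ and every symmetric unconditional norm $X$ on the edge loads,*
$$\kappa_X(\mathrm{HARMONIC})\le\kappa_1(\mathrm{HARMONIC}).$$

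The torus estimate and the lower bound in [8] are separate results, which we do not revisit.

Several ideas we use are classical. Lemma 4.1 is a one-step form of the description of current by the expected net crossings of a random walk [2]. Steps of the walk also serve as routes in the different scheme of Schapira and Shahaf [11]. Absorbing a contracted remainder into the left side of an inequality is familiar from the perturbation theory of Markov chains [13]. The simplification comes from applying that device directly to the length of the flow.

## 3 Definitions and Preliminaries

Orient the edges of $G=(V,E)$ arbitrarily. A *potential* is a vector $\phi\in\mathbb R^V$ and a *flow* is a vector $f\in\mathbb R^E$. Set
$$\nabla\phi(e)=\phi(u)-\phi(v)\quad\text{for }e=(u,v),\qquad \operatorname{div}f(v)=\sum_{e\text{ out of }v}f(e)-\sum_{e\text{ into }v}f(e).$$
The indicator vectors of a vertex $v$ and an edge $e$ are $\delta_v$ and $\delta_e$. Neighbors are counted with multiplicity.

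A multi-flow $f=\langle f_{ij}\rangle$ *routes* the nonnegative demands $D=\langle d_{ij}\rangle$ if $\operatorname{div}f_{ij}=d_{ij}(\delta_i-\delta_j)$ for all $i,j\in V$. Its *load* is $t_f(e)=\sum_{i,j}|f_{ij}(e)|$.

**Definition 1.** Let $h_{ij}$ be the unique gradient with divergence $\delta_i-\delta_j$ (see Section 3.1), and put $h_e=h_{uv}$ for $e=(u,v)$. HARMONIC routes $D$ by $D\cdot h=\langle d_{ij}h_{ij}\rangle$. Its *competitive ratio* in a norm $X$ on $\mathbb R^E$ is
$$\kappa_X(\mathrm{HARMONIC})=\sup\frac{\|t_{D\cdot h}\|_X}{\|t_f\|_X},$$
taken over all $D$ and all nonzero $f$ that route $D$. Its *performance index* is $\pi=\sup_{1\le p\le\infty}\kappa_p$, where $\kappa_p=\kappa_{\ell_p}$.

**Definition 2 (Mixing time).** Let $P$ be the transition matrix of simple random walk and $\tilde\pi(v)=\deg(v)/2m$ its stationary distribution. With $\rho_v^{(t)}=\delta_vP^t$, set
$$T_{mix}(\epsilon)=\max_v\,\inf\{t\ge0:\|\rho_v^{(t)}-\tilde\pi\|_1\le2\epsilon\}.$$

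**Definition 3.** A norm on $\mathbb R^E$ is *symmetric and unconditional* if permuting coordinates and changing their signs leave it unchanged.

### 3.1 Electrical flows and orthogonal projection

Since $\langle\nabla\phi,f\rangle=\langle\phi,\operatorname{div}f\rangle$, the divergence-free flows form the orthogonal complement of the gradients. Let $\Pi$ be the orthogonal projection onto the gradients. Then $\Pi f$ is the unique gradient with the same divergence as $f$.

As $G$ is connected, every $\nu\in\mathbb R^V$ with sum zero is the divergence of some flow. It is therefore the divergence of exactly one gradient, its *electrical flow* $\mathcal E(\nu)$. The map $\mathcal E$ is linear, and
$$\Pi f=\mathcal E(\operatorname{div}f),\qquad h_{ij}=\mathcal E(\delta_i-\delta_j),\qquad h_e=\Pi\delta_e.\tag{3.1}$$

## 4 Deriving the uniform bounds

*Proof of Theorem 2.1.* Proposition 4.1 below gives the two equalities, and Proposition 4.2 gives the mixing time bound. For the remaining bound, Cauchy–Schwarz and (3.1) give $\|h_e\|_1\le\sqrt m\,\|\Pi\delta_e\|_2\le\sqrt m$. ∎

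**Proposition 4.1.** *Let $K=\max_e\|h_e\|_1$. Then $\pi(\mathrm{HARMONIC})=\kappa_1(\mathrm{HARMONIC})=K$.*

*Proof.* Put $R(e,e')=|\Pi(e,e')|$. The matrix $\Pi$ is symmetric and its columns are the flows $h_e$. Hence every row sum and every column sum of $R$ is at most $K$.

Let $f$ route $D$, and write $x=t_f$ and $z=t_{D\cdot h}$. By (3.1), $d_{ij}h_{ij}=\Pi f_{ij}$. Taking absolute values and summing over $i,j$ gives
$$z(e)\le\sum_{e'}R(e,e')\,x(e').\tag{4.1}$$
Thus $\|z\|_\infty\le K\|x\|_\infty$. For $1\le p<\infty$, Hölder's inequality in each row gives
$$\sum_e z(e)^p\le K^{p-1}\sum_{e,e'}R(e,e')\,x(e')^p\le K^p\sum_{e'}x(e')^p.$$
So $\kappa_p\le K$ for all $p$.

Conversely, a unit demand between the ends of $e$ can be routed along $e$ at $\ell_1$ cost 1, while HARMONIC pays $\|h_e\|_1$. So $\kappa_1\ge K$. ∎

### 4.1 Bounding the length of a flow by the mixing time

**Proposition 4.2.** *For all $i,j\in V$ and $0<\epsilon<1/2$,*
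$$\|h_{ij}\|_1\le\frac{2\,T_{mix}(\epsilon)}{1-2\epsilon}.$$

We first check that one step of the walk is a short electrical flow.

**Lemma 4.1.** *If $\mu$ is a probability distribution on $V$, then $\|\mathcal E(\mu-\mu P)\|_1\le1$.*

*Proof.* Let $\phi(v)=\mu(v)/\deg(v)$. Then
$$\operatorname{div}\nabla\phi(v)=\sum_{u\sim v}\big(\phi(v)-\phi(u)\big)=\mu(v)-(\mu P)(v).$$
So the flow in question is $\nabla\phi$, and
$$\|\nabla\phi\|_1\le\sum_{(u,v)\in E}\big(\phi(u)+\phi(v)\big)=\sum_v\mu(v)=1.\qquad∎$$

*Proof of Proposition 4.2.* We may assume that $T_{mix}(\epsilon)$ is finite. Let $L=\max_u\|\mathcal E(\delta_u-\tilde\pi)\|_1$, and let the vertex $v$ attain this maximum. Any $\nu$ with sum zero equals $\sum_u\nu(u)(\delta_u-\tilde\pi)$, so
$$\|\mathcal E(\nu)\|_1\le L\|\nu\|_1.\tag{4.2}$$
Choose $t\le T_{mix}(\epsilon)$ with $\|\rho_v^{(t)}-\tilde\pi\|_1\le2\epsilon$, and apply $\mathcal E$ to the identity
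$$\delta_v-\tilde\pi=\sum_{k=0}^{t-1}\big(\rho_v^{(k)}-\rho_v^{(k)}P\big)+\big(\rho_v^{(t)}-\tilde\pi\big).$$
By Lemma 4.1, each of the first $t$ terms gives a flow of length at most 1. By (4.2), the last term gives a flow of length at most $2\epsilon L$. Therefore
$$L\le t+2\epsilon L,$$
and so $L\le T_{mix}(\epsilon)/(1-2\epsilon)$. Finally, (4.2) with $\nu=\delta_i-\delta_j$ gives $\|h_{ij}\|_1\le2L$. ∎

This completes the proof of Theorem 2.1.

**Remark 1.** On a bipartite graph, $T_{mix}(\epsilon)=\infty$ for $\epsilon<1/2$, and one usually passes to the lazy walk $(I+P)/2$. This halves $\mu-\mu P$ in Lemma 4.1. The same proof then gives $\pi(\mathrm{HARMONIC})\le2\,T^{\mathrm{lazy}}_{mix}(1/4)$, whether or not $G$ is bipartite.

**Remark 2.** The numerator 2 in Theorem 2.1 is the smallest that works for all $G$ and all $\epsilon$. On the complete graph with $n\ge3$ we have $h_{ij}=\nabla(\delta_i-\delta_j)/n$, so $K=2-2/n$. Also $T_{mix}(1/n)=1$, so the mixing time bound at $\epsilon=1/n$ is $2/(1-2/n)$. Both quantities tend to 2.

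## 5 Symmetric unconditional norms

To pass from $\ell_p$ to the larger class of norms, we replace Hölder's inequality by the classical level-set proof of a rearrangement inequality (compare [5, Chapter X]).

*Proof of Theorem 2.2.* Keep $R$, $K$, $x$ and $z$ from the proof of Proposition 4.1. We must show that $\|z\|_X\le K\|x\|_X$. Choose a norming functional for $z$, that is, a vector $y$ with $\langle y,z\rangle=\|z\|_X$ and $\langle y,w\rangle\le\|w\|_X$ for all $w$. List the edges so that $|y|$ is nonincreasing, and let $x^*$ be the rearrangement of $x$ that is nonincreasing along this list.

For $a,b>0$ put
$$A_a=\{|y|>a\},\qquad B_b=\{x>b\},\qquad B_b^*=\{x^*>b\}.$$
By the bounds on row and column sums, the entries of $R$ in $A_a\times B_b$ total at most $K\min(|A_a|,|B_b|)$. This equals $K|A_a\cap B_b^*|$, because $A_a$ and $B_b^*$ are initial segments of the list and $|B_b^*|=|B_b|$. Hence, by (4.1),
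$$\begin{aligned}
\|z\|_X&\le\sum_{e,e'}|y(e)|\,R(e,e')\,x(e')
=\int_0^\infty\!\!\int_0^\infty\sum_{e\in A_a,\ e'\in B_b}R(e,e')\,da\,db\\
&\le K\int_0^\infty\!\!\int_0^\infty|A_a\cap B_b^*|\,da\,db
=K\sum_e|y(e)|\,x^*(e).
\end{aligned}$$
The last sum is $\langle y,w\rangle$ for a vector $w$ obtained from $x$ by a permutation and sign changes. It is therefore at most $\|w\|_X=\|x\|_X$. ∎
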